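# Reduced rank bounds and triangle inequalities for the unconstrained quadratic integer programming problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Halikias, Jaimoukha, Malik and Gungah bound $\gamma(A)=\max\{x^TAx:x\in\{-1,1\}^n\}$ by retaining $m$ leading eigenvectors of $A$ and enumerating the vertices of a zonotope. We ask for which $m$ the triangle inequalities already supply these bounds. We prove that the linear program defined by the triangle inequalities has value $\gamma(A)$ whenever there are $v_1,\dots,v_n\in\mathcal R^2$ with $|A_{ij}-v_i^Tv_j|\le\|v_i\|\|v_j\|/25$ for $i\ne j$. This covers every positive semidefinite matrix of rank two, together with a neighbourhood whose relative size is independent of $n$. Consequently, the semidefinite relaxation with triangle inequalities is at least as tight as the bound for $m=2$, under every diagonal shift. For $m=3$ it recovers at least a quarter of the improvement on the largest eigenvalue bound. For $m=4$ it may recover none.

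**Keywords** Quadratic integer programming · Triangle inequalities · Metric polytope · Zonotope · Semidefinite relaxation

## 1 Notation

The real numbers are written $\mathcal R$, the Euclidean norm $\|\cdot\|$, and the vector of ones $e$. For symmetric matrices, $\langle A,X\rangle=\operatorname{tr}(AX)$, and $A\preceq B$ means that $B-A$ is positive semidefinite. For $V\in\mathcal R^{n\times m}$ with rows $v_i^T$ we put
$$R(V)=\max_{x\in\{-1,1\}^n}\|V^Tx\|,$$
the circumradius of the zonotope $\sum_i[-v_i,v_i]$. We set $u(s)=(\cos s,\sin s)^T$ and denote differentiation in $s$ by a dot. Functions of an angle are $2\pi$-periodic and are integrated over one period unless limits are shown.

## 2 Introduction

For a symmetric $A\in\mathcal R^{n\times n}$, the unconstrained quadratic integer programming (QIP) problem is to find
$$\gamma(A)=\max_{x\in\{-1,1\}^n}x^TAx .$$
If $A=VV^T$ and $V$ has a fixed number of columns, zonotope enumeration solves it in polynomial time [1]. See [12] for an extension to box constraints, and [6] for W[1]-hardness with respect to the rank.

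Halikias et al. [11], extending [14], turned this into a sequence of bounds for arbitrary $A$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $A$, with orthonormal eigenvectors $U_1,\dots,U_n$. For $0\le m<n$, let $V_m$ have columns $\sqrt{\lambda_j-\lambda_{m+1}}\,U_j$, $j\le m$. Then
$$A\preceq\lambda_{m+1}I+V_mV_m^T,\qquad \gamma(A)\le\beta_m(A):=n\lambda_{m+1}+\gamma(V_mV_m^T).\tag{2.1}$$
Up to scaling and indexing, these are the bounds of [11]. Any diagonal $D$ gives the further bounds
$$\beta_m(A,D)=\operatorname{tr}D+\beta_m(A-D).$$
In [11], $D$ is chosen so that $\beta_0(A,D)$ is the semidefinite relaxation (SDR) bound. Other spectral improvements of the SDR bound appear in [4].

The usual way to improve on the SDR bound looks quite different. One adds the triangle inequalities
$$1+abX_{ij}+bcX_{jk}+caX_{ki}\ge0,\qquad a,b,c\in\{-1,1\}.\tag{2.2}$$
We allow indices to coincide, which adds only the conditions $|X_{ij}|\le1$. The symmetric matrices with unit diagonal that satisfy (2.2) form the metric polytope $\mathcal M$. Define
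$$\tau(A)=\max_{X\in\mathcal M}\langle A,X\rangle,\qquad \bar\tau(A)=\max_{X\in\mathcal M,\ X\succeq0}\langle A,X\rangle,$$
so that $\gamma\le\bar\tau\le\tau$. A triangle inequality involves three variables, while the reduced rank problem in (2.1) couples all $n$. How many eigenvectors are needed before that problem can reveal something that the triangle inequalities do not?

The classical conditions for $\tau(A)=\gamma(A)$ concern the graph of nonzero off-diagonal entries. Barahona and Mahjoub [3] proved that
$$\tau(A)=\gamma(A)\quad\text{if this graph has no }K_5\text{ minor},\tag{2.3}$$
and Guenin [9] gave a refinement that uses the signs of the entries. Matrices of rank two, however, are typically dense and of mixed sign. Work such as [2] obtains approximation ratios when the semidefinite *solution* has small rank. Guruswami and Sinop [10] obtain spectral approximation guarantees from Lasserre relaxations whose level grows with the number of eigenvectors and the accuracy.

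We show that $\tau(A)=\gamma(A)$ on and near the positive semidefinite matrices of rank two. We know of no earlier proof even for the unperturbed matrices. The equality can fail at rank four. At rank three we prove a weaker estimate and leave exactness open.

Section 3 contains the exactness theorem, and Sect. 4 treats rank three. Section 5 draws the consequences for the bounds $\beta_m$. Examples follow in Sect. 6 and a summary in Sect. 7.

## 3 Exactness of the triangle inequalities near rank two

Our main result is the following.

**Theorem 3.1** *Let $A=A^T\in\mathcal R^{n\times n}$. Suppose that $v_1,\dots,v_n\in\mathcal R^2$ satisfy*
$$|A_{ij}-v_i^Tv_j|\le\tfrac1{25}\|v_i\|\,\|v_j\|\qquad(i\ne j).\tag{3.1}$$
*Then $\tau(A)=\gamma(A)$.*

The proof spreads each variable over the unit circle in such a way that all cuts of the circle by a diameter have the same value. Optimal multipliers for the triangle inequalities can then be written down.

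Let $\mathcal S$ be the set of tuples $\mu=(\mu_1,\dots,\mu_n)$ of nonnegative measurable functions of an angle such that
$$\sum_i\bigl(\mu_i(s)+\mu_i(s+\pi)\bigr)=1\quad\text{almost everywhere}.\tag{3.2}$$
Write $M_i=\int\mu_i$, so that $\sum_iM_i=\pi$. The set $\mathcal S$ is bounded, closed and convex in $L^2([0,2\pi))^n$. It is therefore compact and metrizable in the weak topology, which we use throughout.

We say that $x\in\{-1,1\}^n$ *splits* $\mu$ if there is an angle $\alpha$ such that each $\mu_i$ vanishes almost everywhere on $\{s:x_i\sin(s-\alpha)<0\}$. The first assertion below is a version of Blackwell's comparison theorem for dichotomies [5].

**Lemma 3.2** *Let $W\in\mathcal R^{n\times2}$ have rows $w_i^T$, and let $R>0$ satisfy $R\ge R(W)$. Then*
$$\mathcal S(W,R):=\Bigl\{\mu\in\mathcal S:\ w_i=\frac R2\int\mu_i(s)u(s)\,ds\ \text{ for all } i\Bigr\}$$
*is nonempty. If $R=R(W)$, every member of this set is split by some $x$.*

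*Proof* As $\mu$ ranges over $\mathcal S$, the tuples $(\frac R2\int\mu_iu)_i$ form a compact convex set. Its support function at $(z_1,\dots,z_n)$ is $\frac R2\int_0^\pi\max_i|z_i^Tu(s)|\,ds$.

The convex hull of the points $\pm z_i$ is a centrally symmetric polygon, possibly degenerate, and hence a sum of segments $[-g_l,g_l]$. Thus $\max_i|z_i^Tw|=\sum_l|g_l^Tw|$ for all $w\in\mathcal R^2$. It follows that
$$\sum_iz_i^Tw_i\le\sum_l\sum_i|g_l^Tw_i|\le R\sum_l\|g_l\|=\frac R2\int_0^\pi\max_i|z_i^Tu(s)|\,ds .$$
By the separation theorem, $\mathcal S(W,R)$ is nonempty.

If $R=R(W)$, choose $x$ and $\alpha$ with $W^Tx=R\dot u(\alpha)$. For $\mu\in\mathcal S(W,R)$, taking the inner product with $\dot u(\alpha)$ gives
$$2=\sum_i\int\mu_i(s)\,x_i\sin(s-\alpha)\,ds\le\sum_i\int\mu_i(s)\,|\sin(s-\alpha)|\,ds=2 .$$
Equality shows that $x$ splits $\mu$. □

Given $\mu\in\mathcal S$, equip the set of pairs $p=(i,s)$ with the measure $dp=\mu_i(s)\,ds$, of total mass $\pi$. For $p=(i,s)$ and $q=(j,t)$, put $\sigma_{pq}=\operatorname{sgn}\sin(t-s)$.

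**Lemma 3.3** *Let $x$ split $\mu\in\mathcal S$. Suppose that a symmetric measurable kernel $K$ and a number $\kappa>0$ satisfy*
$$\iint K_{(i,s)(j,t)}\,\mu_i(s)\mu_j(t)\,ds\,dt=A_{ij}\quad\text{for all }i,j,\tag{3.3}$$
$$\int\sigma_{pq}K_{pq}\,dq=0\quad\text{for all }p,\tag{3.4}$$
$$|K_{(i,s)(j,t)}-\kappa\cos(s-t)|\le\kappa/3\quad\text{for all }(i,s),(j,t).\tag{3.5}$$
*Then $\tau(A)=\gamma(A)=x^TAx$.*

*Proof* Fix $X\in\mathcal M$. For $p=(i,s)$, $q=(j,t)$ and $r=(k,t')$, set
$$a=\sigma_{qr},\qquad b=\sigma_{rp},\qquad c=\sigma_{pq}.$$
We ignore the null set on which one of these vanishes. Define
$$T=1+abX_{ij}+bcX_{jk}+caX_{ki},\qquad \Omega=-(abK_{pq}+bcK_{qr}+caK_{rp}).$$
Then $T\ge0$ by (2.2).

Next we show that $\Omega\ge0$. The identity
$$\sin(t'-t)u(s)+\sin(s-t')u(t)+\sin(t-s)u(t')=0$$
places the origin inside the triangle with vertices $au(s)$, $bu(t)$, $cu(t')$. The angles between these vectors are therefore $\pi-\theta_1$, $\pi-\theta_2$, $\pi-\theta_3$, where the $\theta_l$ are positive and sum to $\pi$. By (3.5),
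$$\Omega\ge\kappa(\cos\theta_1+\cos\theta_2+\cos\theta_3-1)=4\kappa\prod_{l=1}^3\sin\frac{\theta_l}2\ge0 .$$

Since $ab=abc\,\sigma_{pq}$, $bc=abc\,\sigma_{qr}$ and $ca=abc\,\sigma_{rp}$, we have
$$\Omega\,(1-T)=(\sigma_{pq}K_{pq}+\sigma_{qr}K_{qr}+\sigma_{rp}K_{rp})(\sigma_{pq}X_{ij}+\sigma_{qr}X_{jk}+\sigma_{rp}X_{ki}).$$
Integrate over $p,q,r$. In each of the six mixed products, one variable occurs only in the factor $\sigma K$, so the integral vanishes by (3.4). Each of the other three products contributes $\pi\langle A,X\rangle$ by (3.3). Hence
$$3\pi\langle A,X\rangle=\iiint\Omega-\iiint\Omega\,T\le\iiint\Omega.\tag{3.6}$$

Finally, take $X=xx^T$. For almost every $p=(i,s)$ we have $x_i=\operatorname{sgn}(\dot u(\alpha)^Tu(s))$. The vectors $au(s),bu(t),cu(t')$ lie in no open half-plane bounded by a line through the origin. Thus the signs $ax_i,bx_j,cx_k$ are not all equal, and $T=0$ almost everywhere. So $xx^T$ attains the upper bound in (3.6), which is independent of $X$. □

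In graph language, (3.4) says that $\sigma K$ is a circulation. The multipliers $\Omega$ arise by joining each of its edges to a random apex, an averaging device familiar from simplicial complexes [13].

If $A=VV^T\neq0$ with $V\in\mathcal R^{n\times2}$, the two lemmas already prove the theorem: take $R=R(V)$, $\mu\in\mathcal S(V,R)$ and $K=\frac14R^2\cos(s-t)$. A perturbation of $A$ destroys (3.4). We restore it by deforming the circle.

*Proof of Theorem 3.1* Changing the diagonal of $A$ changes $\tau$ and $\gamma$ equally. An index with $v_i=0$ has no nonzero off-diagonal entries and can be deleted. After scaling, we may therefore assume that
$$A=VV^T+E,\qquad v_i\ne0,\qquad\sum_i\|v_i\|=1,\qquad|E_{ij}|\le\tfrac1{25}\|v_i\|\|v_j\|\ \text{ for all } i,j.$$

Let $\mathcal W=\{W\in\mathcal R^{n\times2}:\sum_i\|w_i\|\le2\}$. For $(W,\mu)\in\mathcal W\times\mathcal S$ define
$$R=\max\Bigl\{R(W),\frac59\Bigr\},\qquad N_i=\max\Bigl\{M_i,\frac{16\|v_i\|}{9R}\Bigr\},$$
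$$\xi_i(s)=\frac1{N_i}\int\operatorname{sgn}\sin(t-s)\,\mu_i(t)\,dt,\qquad\psi_i(s)=\frac{(E\xi(s))_i}{N_i},$$
$$\rho(s)=\sqrt{R^2-\xi(s)^TE\xi(s)},\qquad y_i(s)=\frac{\rho(s)}2u(s)-\frac{\psi_i(s)}{\rho(s)}\dot u(s).\tag{3.7}$$

We first estimate these quantities. Since $|\xi_i|\le1$ and $5/9\le R\le2$,
$$|\xi^TE\xi|\le\frac1{25}<0.13R^2,\qquad|\psi_i|\le\frac{9R}{400}.$$
Thus $\rho$ is well defined, $|\rho/R-1|<0.07$, and $2|\psi_i|/(R\rho)\le9/(200\rho)<0.09$. As $0.07^2+0.09^2<1/64$, we obtain
$$\Bigl\|y_i(s)-\frac R2u(s)\Bigr\|\le\frac R{16}.\tag{3.8}$$

Next we choose $(W,\mu)$ so that $\int\mu_iy_i=v_i$. Let $W^+$ have rows given by
$$w_i^+=v_i-\int\mu_i\Bigl(y_i-\frac R2u\Bigr).$$
By (3.8), $\sum_i\|w_i^+\|\le1+\pi/8<2$. Hence
$$(W,\mu)\longmapsto\{W^+\}\times\mathcal S(W,R)$$
is a correspondence from $\mathcal W\times\mathcal S$ to itself. Its values are convex, and they are nonempty by Lemma 3.2.

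Its graph is closed. Indeed, along a convergent sequence $(W,\mu)$, the numbers $R$ and $N_i$ converge, and $N_i\ge8\|v_i\|/9>0$. The functions $\xi_i$ converge pointwise and have a common Lipschitz constant, so they converge uniformly. The $y_i$ then converge uniformly too, and so $W^+$ converges to its value at the limit. The equations defining $\mathcal S(W,R)$ also pass to the limit.

A correspondence with closed graph and nonempty convex values, from a nonempty compact convex subset of a locally convex Hausdorff space to itself, has a fixed point [8]. At such a point,
$$\mu\in\mathcal S(W,R),\qquad v_i=\int\mu_iy_i.\tag{3.9}$$
By (3.8), $\|v_i\|\le9RM_i/16$, so $N_i=M_i$. Summing over $i$ gives $R\ge16/(9\pi)>5/9$, so $R=R(W)$. Lemma 3.2 now shows that some $x$ splits $\mu$.

Finally, put $\kappa=R^2/4$ and
$$K_{(i,s)(j,t)}=y_i(s)^Ty_j(t)+\frac{E_{ij}}{M_iM_j}.$$
Condition (3.3) follows from (3.9). For (3.5), use (3.8) and $\|v_i\|/M_i\le9R/16$ to get
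$$|K_{(i,s)(j,t)}-\kappa\cos(s-t)|\le\kappa\Bigl(\frac14+\frac1{64}+\frac{81}{1600}\Bigr)=\frac{506}{1600}\kappa<\frac\kappa3 .$$
For (3.4), we use the identity
$$Z(s):=\sum_j\int\operatorname{sgn}\sin(t-s)\,\mu_j(t)y_j(t)\,dt=\rho(s)\dot u(s),\tag{3.10}$$
which is derived in Appendix A. With $p=(i,s)$ it gives
$$\int\sigma_{pq}K_{pq}\,dq=y_i(s)^TZ(s)+\psi_i(s)=0 .$$
Lemma 3.3 completes the proof. □

The theorem identifies the polytope cut out by all the rank two problems. It also gives a spectral condition under which the gap in (2.1) can be closed.

**Corollary 3.4**

1. *A symmetric $X$ with unit diagonal belongs to $\mathcal M$ if and only if $\langle B,X\rangle\le\gamma(B)$ for all $B\succeq0$ of rank at most two.*
2. *Let $n\ge3$ and let $v_i^T$ be the rows of $V_2$ in (2.1). Then $\tau(A)=\gamma(A)$ provided that*
$$\sum_{j>3}(\lambda_3-\lambda_j)(U_j)_i^2\le\tfrac1{25}\|v_i\|^2\quad\text{for every }i.$$

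*Proof* Necessity in part 1 follows from Theorem 3.1. For sufficiency, take distinct $i,j,k$ and $h=(a,b,c)^T$. Let $B$ equal $3I_3-hh^T$ on these indices and zero elsewhere. Then $B\succeq0$ has rank two, $\gamma(B)=8$, and $\langle B,X\rangle\le8$ is (2.2). Rank one matrices supported on two indices give $|X_{ij}|\le1$.

In part 2, the sum is the diagonal entry $C_{ii}$ of $C=\lambda_3I+V_2V_2^T-A\succeq0$. Since $|C_{ij}|^2\le C_{ii}C_{jj}$, condition (3.1) holds. □

## 4 A bound for the rank three problem

Lemma 3.2 relies on the fact that every centrally symmetric polygon is a zonotope, which has no analogue for three-dimensional polytopes. For rank three we use volume sampling [7] instead, in the spirit of the rounding in [10].

**Lemma 4.1** *Let $V\in\mathcal R^{n\times3}$, and let $D$ be diagonal with $VV^T\preceq D$. Then*
$$\tau(VV^T)\le\tfrac34\operatorname{tr}D+\tfrac14\gamma(VV^T).$$

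*Proof* By continuity we may take $D$ positive definite. Since $V^TD^{-1}V\preceq I_3$, we can append three rows to $D^{-1/2}V$ to obtain a matrix $P$ with orthonormal columns. Let $\hat x$ be $D^{1/2}x$ followed by three zeros, and put $L=D-VV^T$. The Cauchy–Binet formula gives, for all real $x$,
$$x^TLx=\operatorname{dist}(\hat x,\operatorname{range}P)^2=\sum_{|J|=4}\bigl(\det[P\ \ \hat x]_J\bigr)^2=:\sum_{|J|=4}x^TQ_Jx ,$$
where a subscript on $[P\ \ \hat x]$, $P$ or $\hat x$ selects rows. Fix $X\in\mathcal M$. Each $Q_J\succeq0$ involves at most four variables, so $\langle Q_J,X\rangle\ge0$ by (2.3).

For a triple $S$ with $\det P_S\ne0$, define the symmetric matrix $F_S$ by
$$x^TF_Sx=\|\hat x-PP_S^{-1}\hat x_S\|^2\ge x^TLx .$$
Taking Schur complements gives $(\det P_S)^2F_S=\sum_{J\supset S}Q_J$. Each $J$ contains four triples, and $\sum_S(\det P_S)^2=1$. Hence $\langle F_S,X\rangle\le4\langle L,X\rangle$ for some $S$.

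Every edge in the graph of $F_S$ meets $S$, so this graph has no $K_5$ minor. Applying (2.3) to $-F_S$ yields $x\in\{-1,1\}^n$ with $x^TF_Sx\le\langle F_S,X\rangle$. Therefore
$$\operatorname{tr}D-\gamma(VV^T)\le x^TLx\le4\bigl(\operatorname{tr}D-\langle VV^T,X\rangle\bigr).$$
Rearranging and maximizing over $X$ proves the claim. □

## 5 Comparison with the strengthened semidefinite relaxation

We return to an arbitrary symmetric $A$. The constraint $X\succeq0$ accounts for the part of the spectrum discarded in (2.1).

**Corollary 5.1** *For $n\ge4$, every symmetric $A$ and every diagonal $D$,*
$$\bar\tau(A)\le\beta_2(A,D),\qquad\bar\tau(A)\le\tfrac34\beta_0(A,D)+\tfrac14\beta_3(A,D).\tag{5.1}$$
*Moreover,*
$$\bar\tau(A)=\min\Bigl\{\operatorname{tr}D'+\sum_l\gamma(B_l):\ A\preceq D'+\sum_lB_l\Bigr\},\tag{5.2}$$
*where $D'$ ranges over diagonal matrices and $(B_l)$ over finite families of positive semidefinite matrices of rank at most two.*

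*Proof* Since $\bar\tau(A)=\operatorname{tr}D+\bar\tau(A-D)$, it suffices to prove (5.1) for $D=0$. By (2.1),
$$\bar\tau(A)\le n\lambda_{m+1}+\tau(V_mV_m^T).$$
For $m=2$ apply Theorem 3.1. For $m=3$ apply Lemma 4.1 with the diagonal matrix $(\lambda_1-\lambda_4)I$.

Theorem 3.1 likewise shows that every value on the right of (5.2) is at least $\bar\tau(A)$. Conversely, write the inequalities defining $\mathcal M$ in the form $\langle B,X\rangle\le\gamma(B)$, as in Corollary 3.4. The point $X=I$ is strictly feasible, so the dual semidefinite program attains the value $\bar\tau(A)$. Absorbing its nonnegative multipliers into the matrices $B$ gives (5.2). □

Thus the semidefinite relaxation with triangle inequalities computes exactly the best bound obtainable by majorizing $A$ with a diagonal matrix and any number of separately solved positive semidefinite problems of rank at most two.

## 6 Examples

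*The regular polygon.* Let $n\ge3$ be odd and $A_{ij}=\cos(\pi(i-j)/n)$. The graph of $A$ is complete. The zonotope is a regular $2n$-gon of side 2, so
$$\tau(A)=\gamma(A)=\frac1{\sin^2(\pi/2n)}.$$
The SDR bound is $n\lambda_1=n^2/2$, attained at $X=A$. It exceeds $\gamma(A)$ by a factor tending to $\pi^2/8$.

Now change the entries symmetrically, each by at most $0.04$. The equality $\tau=\gamma$ persists for every $n$. For a generic such change, $\lambda_{n-1}>\lambda_n$ and no sign vector is orthogonal to $U_n$. Then (2.1) gives $\beta_m>\gamma$ for every $m\le n-2$, so the unshifted sequence reaches the optimum only at its last step.

*The size of the neighbourhood.* Let $n=5$ and $v_i=u(2\pi i/5)$. Let $A$ have zero diagonal, entries $-0.19$ for cyclically adjacent indices, and entries $-0.31$ otherwise. Then $|A_{ij}-v_i^Tv_j|<1/2$ for $i\ne j$. Up to symmetry, the four values of $x^TAx$ are $-5$, $-1$, $0.52$ and $1.48$. The point of $\mathcal M$ with all off-diagonal entries $-1/3$ has value $5/3$. Hence $1/25$ in Theorem 3.1 cannot be replaced by $1/2$.

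*Four eigenvectors.* Take the classical instance $n=5$, $A=-ee^T$. Here $\beta_0(A)=0$ is the SDR bound, and $\beta_4(A)=\gamma(A)=-1$. The matrix $X=(5I-ee^T)/4$ is positive semidefinite and belongs to $\mathcal M$, so $\bar\tau(A)=0$. Four eigenvectors close the whole gap, while the triangle inequalities close none of it. In particular, $\tau>\gamma$ for the positive semidefinite rank four matrix $5I-ee^T$.

## 7 Summary

We have established the following.

1. The triangle inequalities alone give the optimal value of the QIP problem for every matrix satisfying (3.1). This includes all positive semidefinite matrices of rank two and an open set of matrices of full rank.
2. The inequalities supplied by positive semidefinite problems of rank at most two define exactly the metric polytope.
3. The semidefinite relaxation with triangle inequalities is at least as tight as the two-eigenvector bound of [11], under every diagonal shift.
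4. It always recovers at least a quarter of the improvement due to three eigenvectors. No positive fraction is guaranteed for four.

We have not decided whether $\tau=\gamma$ for all positive semidefinite matrices of rank three. Nor have we determined the best constant in (3.1), which lies between $1/25$ and $1/2$.

## Appendix A

This appendix verifies the identity used at the end of the proof of Theorem 3.1.

**Lemma A.1** *The functions in (3.7) satisfy (3.10).*

*Proof* For bounded measurable $g$, the function $s\mapsto\int\operatorname{sgn}\sin(t-s)\,g(t)\,dt$ is Lipschitz. Its derivative is $-2(g(s)-g(s+\pi))$ almost everywhere. With $\delta_j(s)=\mu_j(s)-\mu_j(s+\pi)$, we obtain
$$\dot\xi_j=-\frac{2\delta_j}{N_j},\qquad\dot\rho=-\frac{\dot\xi^TE\xi}{\rho}=\frac2\rho\sum_j\delta_j\psi_j .$$
Under $s\mapsto s+\pi$, the functions $\xi,\psi_j,u,\dot u$ change sign and $\rho$ is unchanged. Therefore
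$$y_j(s+\pi)=-\frac{\rho(s)}2u(s)-\frac{\psi_j(s)}{\rho(s)}\dot u(s).$$
Using (3.2) and $\ddot u=-u$, we find that almost everywhere
$$\begin{aligned}\dot Z(s)&=-2\sum_j\bigl(\mu_j(s)y_j(s)-\mu_j(s+\pi)y_j(s+\pi)\bigr)\\&=-\rho u+\frac2\rho\Bigl(\sum_j\delta_j\psi_j\Bigr)\dot u=\frac d{ds}(\rho\dot u).\end{aligned}$$
The Lipschitz function $Z-\rho\dot u$ is thus constant. It changes sign under $s\mapsto s+\pi$, so it is zero. □

## References

1. Allemand, K., Fukuda, K., Liebling, T.M., Steiner, E.: A polynomial case of unconstrained zero-one quadratic optimization. Math. Program. **91**, 49–52 (2001)
2. Avidor, A., Zwick, U.: Rounding two and three dimensional solutions of the SDP relaxation of MAX CUT. In: Proc. APPROX–RANDOM (2005)
3. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
4. Ben-Ameur, W., Neto, J.: Spectral bounds for unconstrained (−1,1)-quadratic optimization problems. Eur. J. Oper. Res. **207**(1), 15–24 (2010)
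5. Blackwell, D.: Equivalent comparisons of experiments. Ann. Math. Statist. **24**, 265–272 (1953)
6. Das, A., Froese, V., Grillo, M., Gupta, D., Hertrich, C., Logarajah, T.J., Loho, G., More, M., Stargalla, M.: Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865 (2026)
7. Deshpande, A., Rademacher, L., Vempala, S., Wang, G.: Matrix approximation and projective clustering via volume sampling. Theory Comput. **2**, 225–247 (2006)
8. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. Am. Math. Soc. **3**, 170–174 (1952)
9. Guenin, B.: A characterization of weakly bipartite graphs. J. Combin. Theory Ser. B **83**, 112–168 (2001)
10. Guruswami, V., Sinop, A.K.: Lasserre hierarchy, higher eigenvalues, and approximation schemes for quadratic integer programming with PSD objectives. arXiv:1104.4746 (2011)
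11. Halikias, G.D., Jaimoukha, I.M., Malik, U., Gungah, S.K.: New bounds on the unconstrained quadratic integer programming problem. J. Glob. Optim. **39**, 543–554 (2007)
12. Hladík, M., Černý, M., Rada, M.: A new polynomially solvable class of quadratic optimization problems with box constraints. arXiv:1911.10877 (2019)
13. Linial, N., Meshulam, R.: Homological connectivity of random 2-complexes. Combinatorica **26**, 475–487 (2006)
14. Malik, U., Jaimoukha, I.M., Halikias, G.D., Gungah, S.K.: On the gap between the quadratic integer programming problem and its semidefinite relaxation. Math. Program. **107**(3), 505–515 (2006)
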